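\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\bar{\mathcal{K}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}

\title{Singular Controls of Stochastic Recursive Systems and
Hamilton-Jacobi-Bellman Inequalities with Non-convex Gradient Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

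\begin{abstract}
We consider singular controls of stochastic recursive systems in which the
price of an intervention depends on the martingale integrand of the backward
equation. The Hamilton-Jacobi-Bellman inequality then has a gradient constraint
that need not be convex or star-shaped. For bounded Lipschitz, possibly
degenerate dynamics, we compare sub- and supersolutions that are ordered at the
boundary and at infinity. Comparison holds for a state-independent constraint
at every regular level. For a coercive state-dependent constraint and a
time-independent diffusion coefficient, it holds outside a countable set of
levels that does not depend on the drift or the running and terminal costs. In
both cases, if these costs vanish at infinity, the value function is the unique
solution vanishing at infinity with a face-lifted terminal value. We also prove
that a zero-sum game between two singular controllers with constant directions
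and prices has a value. This requires an explicit no-tie condition, costs
vanishing at infinity, and a terminal cost obeying both constraints. Examples
show that the level restrictions, the no-tie condition and the conditions at
infinity cannot be omitted.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a singular control problem the controller may displace the state at an
unbounded rate and pays in proportion to the displacement. The subject began
with Bather and Chernoff \cite{BC}. It was developed by Bene\v{s}, Shepp and
Witsenhausen \cite{BSW}, Karatzas and Shreve \cite{KS}, Haussmann and Suo
\cite{HS} and many others; see \cite[Chapter VIII]{FS}. Costs defined by a
backward stochastic differential equation (BSDE) entered control theory with
Peng \cite{P1}. For singular controls they were studied by Wang \cite{W} and by
Dahl and \O ksendal \cite{DO}.

Zhang \cite{Z} considered the minimization of $Y_t$ for the system
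\begin{equation}
\left\{
\begin{array}{l}
\dd X_s=b(s,X_s,v_s)\,\dd s+\sigma(s,X_s,v_s)\,\dd W_s+G\,\dd\xi_s,\\
\dd Y_s=-f(s,X_s,Y_s,Z_s,v_s)\,\dd s-K\,\dd\xi_s+Z_s\,\dd W_s,\\
X_t=x,\qquad Y_T=\Phi(X_T),
\end{array}
\right.  \label{sys}
\end{equation}
where $v$ is a regular control, $\xi$ is nondecreasing, and $G,K$ are constant
with $K^i>0$. The value function is characterized there by a
Hamilton-Jacobi-Bellman (H-J-B) inequality
\begin{equation}
\min\big\{\partial_tu+\cH(t,x,u,Du,D^2u),\ \cK(x,Du)\big\}=0,  \label{hjb}
\end{equation}
with $\cK(x,p)=\min_i\{\langle p,G^i\rangle+K^i\}$. That paper sets out to
advance the gradient constraint problems of Crandall, Ishii and Lions
\cite[Example 1.7]{CIL}, and it suggests that $G$ and $K$ need not be constant.

Uniqueness for (\ref{hjb}) is delicate because the second entry contains
neither $u$ nor $\partial_tu$. Where the difference of a subsolution and a
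supersolution is largest, the two have a common gradient. If $\cK$ vanishes at
this gradient, the supersolution property says nothing. The usual remedy is to
take a convex combination of the subsolution and a strict subsolution, for
instance $(1-\epsilon)u$. Ishii \cite{I} uses it for the eikonal equation. For
gradient constraints, whose study goes back to Evans \cite{E}, see
\cite{ABW,HM,Z}. The remedy requires the admissible set $\{\cK\geq0\}$ to be
convex, or at least star-shaped. The non-convex constraint $|Du|\geq1$ of
Chang-Lara and Pimentel \cite{CP} is likewise treated by a dilation.

Two natural versions of (\ref{sys}) are out of reach of this argument. In the
first, the singular cost is itself recursive: $G=G(X_s)$ and $K=K(X_s,Z_s)$.
For example, an agent who is unsure what her intervention costs and how it
shifts the noise will use a price $K(z)=\max_j(k_j+\langle\theta_j,z\rangle)$.
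With one control direction and constant $G$ and $\sigma$, it is then the set of
\emph{forbidden} gradients that is convex. If that set is bounded and nonempty,
the admissible set is not star-shaped about any point. The case $G=0$ gives the
BSDEs with a constraint on $Z$ of Peng \cite{P2}. For convex constraints these
are well understood \cite{CKS,BEM}. For general constraints, Peng and Xu
\cite{PX} obtain a possibly discontinuous viscosity solution. Their uniqueness
theorem needs the constraint to be strictly monotone in $Y$, which excludes
(\ref{hjb}).

In the second version an opponent also uses a singular control. There are then
two gradient constraints, which call for opposite dilations. Games of a singular
controller against a stopper \cite{HSZ,BDP}, nonzero-sum singular games
\cite{DF} and impulse games \cite{C} have been studied. We know of no general
existence theorem for the value of a multidimensional zero-sum game in which
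both controls are singular.

We prove comparison principles that use neither convexity nor dilations, and
apply them to both problems. The dynamics are bounded and Lipschitz in the
state, and the diffusion may degenerate.

First, if $\cK$ does not depend on $x$, comparison holds under a local
condition (R), between functions that are ordered at the boundary and at
infinity (Theorem \ref{main}). Condition (R) holds whenever $0$ is a regular
value of $\cK$. The admissible set may be unbounded, have holes, or be
disconnected. The theorem also covers pairs of opposing constraints.

Second, let $\cK(x,p)$ be continuous and coercive in $p$, and let $\sigma$ be
independent of time. Then comparison holds for $\cK+c$ for all $c$ outside a
countable set (Theorem \ref{count}). One such set serves for all domains,
drifts, costs and boundary data. As far as we know, both theorems are new even
for the first-order equation $\cK(x,Du)+c=0$ (Corollary \ref{eik}).

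Third, in both settings, and for costs vanishing at infinity, the value
function is continuous for $t<T$. It is the unique solution of (\ref{hjb}) that
vanishes at infinity and attains a face-lift of $\Phi$ (Theorem \ref{value}).

Fourth, the zero-sum singular game with constant directions and prices has a
value, provided that the costs vanish at infinity, $\Phi$ obeys both
constraints, and a no-tie condition holds (Theorem \ref{game}). The last
condition excludes only finitely many scalings of one player's prices.

The condition at infinity is essential. For compact connected admissible sets
of the kind described in Theorem \ref{star}, uniqueness among all bounded
continuous functions, the class used in \cite{Z}, holds for all data exactly
when the dilation argument applies.

The main idea is to fix the gradient first and to choose the perturbation
afterwards. An extra penalty forces all maximum points of the doubled function
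to share one gradient. We then add a small linear function adapted to that
gradient. Linear perturbations are classical when a single direction works for
every gradient. Barles and Busca \cite{BB} used translations to gain
information on the gradient at maximum points, and our first step is in their
spirit. The countability argument resembles the fact that only countably many
level sets of a geometric flow can fatten (cf.\ \cite{ES}), but here the
exceptional set is common to all data. We also use the half-relaxed limits of
Barles and Perthame \cite{BP} and, as Fleming and Souganidis \cite{FSo} do, a
time discretization for one player.

Section \ref{s2} formulates the problem, and Section \ref{s3} contains the
comparison principles. Sections \ref{s4} and \ref{s5} treat the value function
and the game. Examples are given in Section \ref{s6}, and estimates for the
controlled system in the Appendix.

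\section{Formulation of the Problem}\label{s2}

We work on the Wiener space of a $d$-dimensional Brownian motion $W$, with its
augmented filtration $\{\mathscr F_t\}$. The state lies in $\R^n$, and regular
controls take values in a compact metric space $U$. Matrices carry the Euclidean
norm, $G^i$ is the $i$th column of $G$, and $r^-=\max(-r,0)$. We shall use the
following assumptions.

\begin{description}
\item[(A1)] $b$ and $\sigma$ are bounded and continuous on
$[0,T]\times\R^n\times U$, and Lipschitz in $x$ uniformly in $(t,v)$.

\item[(A2)] $f$ is continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,v)$.
The function $f(t,x,0,0,v)$ is bounded, and $\Phi$ is bounded and Lipschitz.

\item[(A3)] $G:\R^n\to\R^{n\times m}$ and $K:\R^n\times\R^d\to\R^{1\times m}$
are Lipschitz, $G$ and $K(\cdot,0)$ are bounded, and $K^i(x,0)\geq k_0>0$. If
$K$ depends on $z$, then $\sigma$ does not depend on $t$.

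\item[(A4)] $|\Phi(x)|+\sup_{t,v}|f(t,x,0,0,v)|\to0$ as $|x|\to\infty$.
\end{description}

We write $L$ for a common Lipschitz constant and $C$ for constants that may
vary. The space $C_0$ consists of the continuous functions on
$[0,T]\times\R^n$, or on $\R^n$, that vanish at infinity.

Let $\mathcal U_N$ be the set of pairs $(v,\xi)$ with
$\xi_s=\int_t^sa_r\,\dd r$, where $(v,a)$ is progressively measurable with
values in $U\times\{a\in\R^m_+:\sum_ia^i\leq N\}$. Under (A1)--(A3), system
(\ref{sys}) with $G=G(X_s)$ and $K=K(X_s,Z_s)$ has a unique square integrable
solution for each such pair. We set $J(t,x;v,\xi)=Y_t$ and
\begin{equation}
V^N(t,x)=\essinf_{(v,\xi)\in\mathcal U_N}J(t,x;v,\xi),\qquad
V(t,x)=\inf_{N\geq1}V^N(t,x).  \label{V}
\end{equation}
We call $V$ the \emph{value function}.

\begin{remark}
The process $Z$ is defined only $\dd s$-almost everywhere, so
$K(X_s,Z_s)\,\dd\xi_s$ has no direct meaning for a singular measure $\dd\xi$.
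This is why (\ref{V}) uses controls of arbitrarily large finite rate. For
constant $G$ and $K$, allowing all the left-continuous controls of \cite{Z}
gives the same value; see Lemma \ref{app}.
\end{remark}

With $\sigma=\sigma(t,x,v)$, define
\begin{align*}
F(t,x,r,p,v)&=\langle p,b(t,x,v)\rangle+f(t,x,r,\sigma^\top p,v),\\
H(t,x,r,p,A,v)&=\tfrac12\mathrm{Tr}(\sigma\sigma^\top A)+F(t,x,r,p,v),\\
\kappa(x,p,v)&=\min_i\big\{\langle p,G^i(x)\rangle+K^i(x,\sigma^\top p)\big\},
\end{align*}
and put $\cH=\min_vH$ and $\cK=\min_v\kappa$. The H-J-B inequality of our
problem is (\ref{hjb}) with these functions.

The next definition allows a second constraint $\bK$, which will belong to the
opponent in Section \ref{s5}. Let $O\subset\R^n$ be open and
$Q=[0,T)\times O$. Local extrema and interiors are taken relative to $Q$, so
points with $t=0$ are included. Test functions are of class $C^2$.

\begin{definition}\label{dvis}
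Let $\cK$ and $\bK$ be continuous on $\R^n\times\R^n$.

\noindent(1) An upper semicontinuous $u:Q\to\R$ is a subsolution for
$(\cH,\cK,\bK)$ if, at each local maximum point $(t,x)$ of $u-\varphi$, we have
$\cK(x,D\varphi)\geq0$ and
\[
\bK(x,D\varphi)>0\ \Longrightarrow\
\partial_t\varphi+\cH(t,x,u,D\varphi,D^2\varphi)\geq0.
\]
(2) A lower semicontinuous $w:Q\to\R$ is a supersolution if, at each local
minimum point $(t,x)$ of $w-\varphi$, we have $\bK(x,D\varphi)\geq0$ and
\begin{equation}
\cK(x,D\varphi)>0\ \Longrightarrow\
\partial_t\varphi+\cH(t,x,w,D\varphi,D^2\varphi)\leq0.  \label{super}
\end{equation}
A solution is a function with both properties. When $\bK$ is not mentioned,
$\bK\equiv1$, and these are the usual viscosity notions for (\ref{hjb}).
\end{definition}

\begin{definition}
We say that $u\leq w$ at the boundary if $\{(t,x)\in Q:u-w\geq\theta\}$ is
compact for every $\theta>0$.
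\end{definition}

This holds if $u$ and $w$ are semicontinuous on $[0,T]\times\bar O$, satisfy
$u\leq w$ for $t=T$ and for $x\in\partial O$, and, when $O$ is unbounded,
satisfy $\limsup_{|x|\to\infty}\sup_t(u-w)\leq0$.

For fixed $N$, (\ref{V}) is a recursive control problem with a compact control
set. We recall the following result of Peng \cite{P1}, in the form given by
Buckdahn and Li \cite[Proposition 4.1, Theorems 4.2 and 5.1]{BL}.

\begin{lemma}\label{pen}
Under \emph{(A1)--(A3)}, $V^N$ is deterministic and continuous,
$V^N(T,\cdot)=\Phi$, and $V^N$ is a viscosity solution on $[0,T)\times\R^n$ of
\begin{equation}
\partial_tu+\min_{v\in U}\big\{H(t,x,u,Du,D^2u,v)-N\kappa(x,Du,v)^-\big\}=0.
\label{peneq}
\end{equation}
\end{lemma}

\begin{lemma}\label{bar}
Assume \emph{(A1)--(A3)}, and let $\psi\in C^{1,2}$ be bounded with bounded
derivatives.

\noindent(i) If $\psi(T,\cdot)\leq\Phi$, $\cK(x,D\psi)\geq0$ and
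$\partial_t\psi+\cH(t,x,\psi,D\psi,D^2\psi)\geq0$, then $\psi\leq V^N$ for all
$N$.

\noindent(ii) If $\psi(T,\cdot)\geq\Phi$ and
$\partial_t\psi+H(t,x,\psi,D\psi,D^2\psi,v)\leq0$ for all $v$, then
$V^N\leq\psi$ for all $N$.
\end{lemma}

\paragraph{Proof}
By It\^o's formula, $\psi(s,X_s)$ and $\sigma^\top D\psi(s,X_s)$ solve a BSDE.
In case (i) its driver is at most $f+Ka_s$, evaluated along this pair, for every
control. In case (ii) it is at least $f$ when $\xi=0$. The comparison theorem
for BSDEs \cite{KPQ} gives both claims. \hfill$\Box$

\section{Comparison Principle}\label{s3}

In this section (A1)--(A2) are in force, and $\cK,\bK$ are arbitrary continuous
functions. For constraints that do not depend on $x$ we introduce the following
condition.

\begin{description}
\item[(R)] For each $p_0$ with $\cK(p_0)\geq0$ and $\bK(p_0)\geq0$, there are
$e\in\R^n$ and $r>0$ such that, for $|q-p_0|<r$ and $0<\delta<r$,
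\[
\cK(q+\delta e)\geq0,\ \ \bK(q)\geq0\quad\Longrightarrow\quad
\cK(q)>0,\ \ \bK(q+\delta e)>0.
\]
\end{description}

\begin{remark}
Let $\bK\equiv1$. Then (R) only concerns the zeros of $\cK$, and it holds if
near each zero $\cK$ is strictly decreasing in some direction. This is the case
if $\cK$ is $C^1$ and $0$ is a regular value. More generally, it is the case if
$\cK$ is locally Lipschitz and its Clarke gradient at each zero does not contain
$0$. Condition (R) also holds if $\{\cK>0\}$ is locally the strict subgraph of a
continuous function, in suitable orthonormal coordinates, and $\{\cK\geq0\}$ is
its closure.
\end{remark}

We begin with the consequence of the theorem on sums that we need. Time is
doubled as well as space, because Definition \ref{dvis} gives no bound on the
time derivative where a constraint is active.

\begin{lemma}\label{two}
For $j=1,2$, let $F_j$ and $\cH_j$ be built from data $(b_j,\sigma,f_j)$ with
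the same $\sigma$. Let $u$ be a subsolution for $(\cH_1,\cK_1,\bK)$ and $w$ a
supersolution for $(\cH_2,\cK_2,\bK)$. Let $g\in C^2(\R)$, $\gamma>0$,
$e\in\R^n$, and let $\psi$ be a quadratic polynomial with $D^2\psi=\Lambda I$,
$\Lambda>0$. Suppose that
\[
u(t,x)-w(s,y)-g(t)-\frac{|t-s|^2}{2\gamma}-\psi(x-y)-\langle e,x\rangle
\]
has a local maximum at $(t,x,s,y)$, and put $q=D\psi(x-y)$, $p=q+e$. Then
$\cK_1(x,p)\geq0$ and $\bK(y,q)\geq0$. If moreover $\cK_2(y,q)>0$ and
$\bK(x,p)>0$, then $E\geq0$, where
\begin{equation}
\begin{split}
E=g'(t)+\max_{v\in U}\Big\{&\tfrac32\Lambda|\sigma(t,x,v)-\sigma(s,y,v)|^2\\
&+F_1(t,x,u(t,x),p,v)-F_2(s,y,w(s,y),q,v)\Big\}.
\end{split}\label{E}
\end{equation}
\end{lemma}

\paragraph{Proof}
The first claim follows by freezing $(s,y)$ or $(t,x)$. For the second, apply
\cite[Theorem 3.2]{CIL}, which is valid on locally compact sets, with parameter
$1/\Lambda$. The Hessian of the penalty has no mixed time-space entries. Keeping
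the spatial blocks, we obtain symmetric matrices $A,B$ with
\begin{equation}
\langle A\alpha,\alpha\rangle-\langle B\beta,\beta\rangle
\leq3\Lambda|\alpha-\beta|^2,\qquad\alpha,\beta\in\R^n,  \label{mat}
\end{equation}
and with the following property. Put $\tau=(t-s)/\gamma$. Then
$(g'(t)+\tau,p,A)$ is a limit of triples
$(\partial_t\varphi,D\varphi,D^2\varphi)$ at local maximum points of
$u-\varphi$. These points tend to $(t,x)$, and the values of $u$ tend to
$u(t,x)$. The same holds for $(\tau,q,B)$ and local minimum points of
$w-\varphi$ near $(s,y)$.

The two strict inequalities persist along these approximations. Hence
\[
g'(t)+\tau+\cH_1(t,x,u(t,x),p,A)\geq0\geq\tau+\cH_2(s,y,w(s,y),q,B).
\]
Subtract, bound the difference of the minima by the maximum of the differences,
and apply (\ref{mat}) to the columns of $\sigma(t,x,v)$ and $\sigma(s,y,v)$.
\hfill$\Box$

\medskip
Both comparison proofs start in the same way. Suppose that $u\leq w$ at the
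boundary but $u>w$ somewhere. Put $\lambda=L+1$. Then $e^{\lambda t}(u-w)$
attains a maximum $\theta>0$ on $Q$. With $g(t)=\theta e^{-\lambda t}$,
\begin{equation}
u-w\leq g\ \text{ on }Q,\qquad
\Gamma=\{u-w=g\}\ \text{ is compact and nonempty}.  \label{Gam}
\end{equation}
We fix a finite union $\mathcal D\subset Q$ of closed boxes with rational
vertices that contains $\Gamma$ in its interior.

\begin{theorem}[Comparison Theorem]\label{main}
Assume \emph{(A1)--(A2)}. Let $\cK$ and $\bK$ be independent of $x$ and satisfy
\emph{(R)}. If $u$ is a subsolution, $w$ is a supersolution, and $u\leq w$ at
the boundary, then $u\leq w$ on $Q$.
\end{theorem}

\paragraph{Proof}
Suppose not, and take $g,\Gamma,\mathcal D$ as above. We use an elementary fact
(see \cite[Proposition 3.7]{CIL}). Let $\Psi$ be $u(t,x)-w(s,y)$ plus a
continuous function, on a compact set, and let $\pi\geq0$ be continuous with at
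least one zero. As $\gamma\to0$, every sequence of maximum points of
$\Psi-\pi/\gamma$ has a subsequence converging to a maximum point of $\Psi$ on
$\{\pi=0\}$. Along it, $\pi/\gamma\to0$ and $\Psi$ tends to its value at the
limit. Likewise, for continuous $\ell$, maximum points of $\Psi-\delta\ell$
converge along subsequences to maximum points of $\Psi$ as $\delta\to0$, with
convergence of $\Psi$. In both cases semicontinuity forces the values of $u$ and
of $w$ to converge separately to their values at the limit.

\emph{Step 1. Doubling the variables.} For $0<\epsilon\leq1$ put
\[
\Psi_\epsilon(t,x,s,y)=u(t,x)-w(s,y)-g(t)-\frac{|x-y|^2}{2\epsilon}
\quad\text{on }\mathcal D\times\mathcal D.
\]
Call a point \emph{good} if it is interior to $\mathcal D\times\mathcal D$ and
$E<0$ there. Here $E$ is given by (\ref{E}) with $F_1=F_2=F$,
$\Lambda=\epsilon^{-1}+2$ and $p=q=(x-y)/\epsilon$. For $s=t$, (A1)--(A2) give
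\[
E\leq-\lambda g(t)+L|u(t,x)-w(t,y)|
+C\Big(|x-y|+\frac{|x-y|^2}{\epsilon}\Big).
\]
Take any maximum points of $\Psi_\epsilon$ on $\{s=t\}$, with $\epsilon\to0$.
Along a subsequence, $(t,x)$ and $(t,y)$ tend to a point
$(t^*,x^*)\in\Gamma$, and the right-hand side tends to $-g(t^*)<0$. So we can
fix $\epsilon$ such that every maximum point of $\Psi_\epsilon$ on $\{s=t\}$ is
good.

For this $\epsilon$, $E$ is a continuous function of the point and of the values
of $u$ and $w$. By the fact above, we can fix $\gamma>0$ such that
\begin{equation}
\text{every maximum point of }\
\Psi=\Psi_\epsilon-\frac{|t-s|^2}{2\gamma}\ \text{ on }
\mathcal D\times\mathcal D\text{ is good}.  \label{good}
\end{equation}

\emph{Step 2. Fixing the gradient.} Choose a maximum point
$(\hat t,\hat x,\hat s,\hat y)$ of $\Psi$. Put $\hat z=\hat x-\hat y$ and
$p_0=\hat z/\epsilon$. By Lemma \ref{two}, $\cK(p_0)\geq0$ and
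$\bK(p_0)\geq0$. Define
\[
\tilde\Psi=\Psi-|x-y-\hat z|^2.
\]
The maximum points of $\tilde\Psi$ are exactly the maximum points of $\Psi$
with $x-y=\hat z$. They may lie far apart, but all of them are good and have
$(x-y)/\epsilon=p_0$.

\emph{Step 3. Tilting.} Let $e$ be the vector given by (R) at $p_0$. Let
$(t_\delta,x_\delta,s_\delta,y_\delta)$ maximize
$\tilde\Psi-\delta\langle e,x\rangle$ on $\mathcal D\times\mathcal D$. Along a
sequence $\delta\downarrow0$, these points and the values of $u$ and $w$
converge to a maximum point of $\tilde\Psi$ and the values there. In particular
the points are eventually interior, and
\[
q_\delta=\frac{x_\delta-y_\delta}{\epsilon}+2(x_\delta-y_\delta-\hat z)
\longrightarrow p_0.
\]
Apply Lemma \ref{two} with $\psi(z)=|z|^2/(2\epsilon)+|z-\hat z|^2$ and with
$\delta e$ in place of $e$. Its first part gives
$\cK(q_\delta+\delta e)\geq0$ and $\bK(q_\delta)\geq0$. For small $\delta$, (R)
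then yields
\[
\cK(q_\delta)>0,\qquad\bK(q_\delta+\delta e)>0.
\]
The second part of the lemma now gives $E\geq0$, with $q=q_\delta$ and
$p=q_\delta+\delta e$. Letting $\delta\to0$, we find a maximum point of $\Psi$
at which $E\geq0$ with $p=q=(x-y)/\epsilon$. This contradicts (\ref{good}).
\hfill$\Box$

\medskip
For a state-dependent constraint it is not enough that each $\cK(x,\cdot)$
satisfy (R); see Example \ref{ex2}. We show that comparison can nevertheless
fail at only countably many levels. We call $\cK$ \emph{coercive} if
$\cK(x,p)\to-\infty$ as $|p|\to\infty$, locally uniformly in $x$.

\begin{theorem}\label{count}
Let $\cK$ be continuous and coercive. Let $\sigma$ satisfy \emph{(A1)} and be
independent of $t$. There is an at most countable set
$\mathcal E(\sigma,\cK)\subset\R$ such that the following holds for every
$c\notin\mathcal E(\sigma,\cK)$, all $b,f$ as in \emph{(A1)--(A2)}, and every
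open set $O$. If $u$ is a subsolution and $w$ a supersolution for
$(\cH,\cK+c)$, and $u\leq w$ at the boundary, then $u\leq w$ on $Q$.
\end{theorem}

\paragraph{Proof}
\emph{Step 1. Subsolutions are locally Lipschitz in $x$.} Let $B$ be a ball with
closure in $O$. Choose $R$ such that $\cK(x,p)+c<0$ for $x\in B$ and
$|p|\geq R$. Fix $t_0<T$ and a ball $B(x_0,2\rho)\subset B$. Take a smooth
$\chi$ on $[0,2\rho)$ with $\chi'\geq R$, $\chi(r)=Rr$ for $r\leq\rho$, and
$\chi(2\rho-)=\infty$. Maximize
\[
u(t,x)-\chi(|x-x_0|)-|t-t_0|^2/\gamma
\]
with $t$ in a compact neighborhood of $t_0$. The maximum points
$(t_\gamma,x_\gamma)$ satisfy $t_\gamma\to t_0$. For small $\gamma$ we have
$x_\gamma=x_0$, since otherwise the test gradient has length at least $R$.
Letting $\gamma\to0$ gives $u(t_0,x)\leq u(t_0,x_0)+R|x-x_0|$ for
$|x-x_0|\leq\rho$.

\emph{Step 2. Nearby counterexamples at higher levels.} Let $\mathcal E$ be the
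set of $c$ for which the conclusion fails for some choice of data. For each such
$c$ choose a counterexample, and denote its ingredients by
$F_c,u_c,w_c,g_c,\Gamma_c,\mathcal D_c$. Suppose that $\mathcal E$ is
uncountable. Then $\mathcal D_c$ equals a fixed set $\mathcal D$ for all $c$ in
an uncountable set $\mathcal E'$.

Let $B_1,B_2,\ldots$ be the closed rational boxes that meet $\mathcal D$, and
put
\[
\iota(c)=\Big(F_c,\ \big(\min_{\mathcal D\cap B_j}w_c\big)_{j\geq1}\Big),
\qquad c\in\mathcal E'.
\]
Use locally uniform convergence in the first component and the product topology
in the second. The target space is then metrizable and has a countable base.

There are $c\in\mathcal E'$ and $c_k\in\mathcal E'$ with $c_k>c$ and
$\iota(c_k)\to\iota(c)$. Indeed, otherwise each $\iota(c)$ has a basic
neighborhood containing no $\iota(c')$ with $c'>c$. Distinct $c$ would receive
distinct neighborhoods, and $\mathcal E'$ would be countable.

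Write $F,u,w,g,\Gamma$ for the objects attached to $c$, and $F_k,w_k$ for those
attached to $c_k$. The $w_k$ are uniformly bounded below on $\mathcal D$. Let
$P\in\mathcal D$. Shrinking the boxes to $P$ and using the lower semicontinuity
of $w$, we see that
\begin{equation}
\liminf_kw_k(P_k)\geq w(P)\quad\text{whenever }\mathcal D\ni P_k\to P.
\label{epi}
\end{equation}
A diagonal choice of minimum points in these boxes gives one sequence $P_k\to P$
with $w_k(P_k)\to w(P)$.

\emph{Step 3. Comparing $u$ with $w_k$.} Fix $(t^*,x^*)\in\Gamma$ and points
$(s_k^*,y_k^*)\to(t^*,x^*)$ with $w_k(s_k^*,y_k^*)\to w(t^*,x^*)$. Choose
$\gamma_k\downarrow0$ so slowly that $|s_k^*-t^*|^2/\gamma_k\to0$. Let
$\mathcal D'$ be the projection of $\mathcal D$ on $\R^n$. Choose $R$ such that
$\cK(x,q)+c<0$ for $x\in\mathcal D'$ and $|q|\geq R$. Then choose
$\epsilon_k\downarrow0$ so fast that
\begin{equation}
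|\cK(x,q)-\cK(y,q)|<c_k-c  \label{gap}
\end{equation}
for $x,y\in\mathcal D'$, $|x-y|\leq R\epsilon_k$ and $|q|\leq R$. Let
$(t_k,x_k,s_k,y_k)$ maximize
\[
u(t,x)-w_k(s,y)-g(t)-\frac{|t-s|^2}{2\gamma_k}-\frac{|x-y|^2}{2\epsilon_k}
\quad\text{on }\mathcal D\times\mathcal D.
\]
By Step 1, the value of this function at $(t^*,y_k^*,s_k^*,y_k^*)$ tends to $0$.
So the maxima have nonnegative lower limit, and the penalties stay bounded.
Along a subsequence, $(t_k,x_k)$ and $(s_k,y_k)$ have a common limit
$P=(\bar t,\bar x)$. From (\ref{Gam}), (\ref{epi}) and the upper semicontinuity
of $u$ we conclude that
\[
P\in\Gamma,\qquad u(t_k,x_k)\to u(P),\qquad w_k(s_k,y_k)\to w(P).
\]
In particular the maximum points are eventually interior.

Put $q_k=(x_k-y_k)/\epsilon_k$. Lemma \ref{two} gives $\cK(x_k,q_k)+c\geq0$.
Hence $|q_k|\leq R$, and $\cK(y_k,q_k)+c_k>0$ by (\ref{gap}). Since $\sigma$
does not depend on time, the second part of the lemma gives
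\begin{align*}
\lambda g(t_k)\leq C\epsilon_k+\max_v\big\{&F(t_k,x_k,u(t_k,x_k),q_k,v)\\
&-F_k(s_k,y_k,w_k(s_k,y_k),q_k,v)\big\}.
\end{align*}
As $F_k\to F$ locally uniformly, we obtain
$\lambda g(\bar t)\leq L(u(P)-w(P))=Lg(\bar t)$. Here $L$ and $\lambda=L+1$ are
the constants attached to $c$, so this is impossible. \hfill$\Box$

\begin{corollary}\label{eik}
Let $O$ be bounded. Let $u$ and $-w$ be real-valued and upper semicontinuous on
$\bar O$, with $u\leq w$ on $\partial O$. Suppose that
$\cK(x,D\varphi)+c\geq0$ at local maximum points of $u-\varphi$ in $O$, and
$\cK(x,D\varphi)+c\leq0$ at local minimum points of $w-\varphi$ in $O$. Then
$u\leq w$ in each of the following cases:

\noindent(i) $\cK+c$ is independent of $x$ and satisfies \emph{(R)};

\noindent(ii) $\cK$ is coercive and $c\notin\mathcal E(0,\cK)$.
\end{corollary}

\paragraph{Proof}
Take $\cH=0$ and $M=\max(u-w)^+$. Then $u(x)$ is a subsolution and $w(x)+Mt/T$
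is a supersolution, because (\ref{super}) is void for it. They are ordered at the
boundary. Apply Theorem \ref{main} or \ref{count} and set $t=0$. \hfill$\Box$

\section{Value Function and H-J-B Inequality}\label{s4}

We return to the control problem, with $\cK=\min_v\kappa$. The controller can
act just before $T$, so in general $V(t,\cdot)$ does not tend to $\Phi$, even
for constant $G$ and $K$. Its limit will be the solution of
\begin{equation}
\min\{\Phi-\phi,\ \cK(x,D\phi)\}=0\quad\text{in }\R^n.  \label{face}
\end{equation}
An upper semicontinuous $\phi$ is a subsolution of (\ref{face}) if
$\phi\leq\Phi$ and $\cK(x,D\varphi)\geq0$ at local maximum points of
$\phi-\varphi$. A lower semicontinuous $\phi$ is a supersolution if
$\phi\geq\Phi$ at those local minimum points of $\phi-\varphi$ where
$\cK(x,D\varphi)>0$.

\begin{theorem}\label{value}
Assume \emph{(A1)--(A4)} and one of the following:

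\noindent(i) $\cK$ is independent of $x$ and satisfies \emph{(R)};

\noindent(ii) $\sigma$ is independent of $t$, $\cK$ is coercive, and
$0\notin\mathcal E(\sigma,\cK)\cup\mathcal E(0,\cK)$.

\noindent Then (\ref{face}) has a unique solution $\hat\Phi\in C_0$. The
function equal to $V$ for $t<T$ and to $\hat\Phi$ for $t=T$ belongs to $C_0$. It
is the only solution of (\ref{hjb}) in $C_0$ with terminal value $\hat\Phi$.
Moreover, $V^N\to V$ uniformly on $[0,T']\times\R^n$ for every $T'<T$.
\end{theorem}

\paragraph{Proof}
\emph{Step 1. Decay at infinity.} Let $M$ bound $|\Phi|+|f(t,x,0,0,v)|$. For
$0<\epsilon\leq1$ and $R\geq1$ put
\begin{equation}
\Theta(t,x)=e^{\mu(T-t)}\Big(\epsilon+\frac{2M}{1+|x/R|^2}\Big).  \label{Theta}
\end{equation}
Then $|D\Theta|+|D^2\Theta|\leq C\Theta/R$. For large $R$, (A4) gives
$|\Phi|+|f(t,x,0,0,v)|\leq\Theta$. Hence $H$, evaluated at $\pm\Theta$, is
bounded in absolute value by $C_1\Theta$, with $C_1$ independent of
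$\mu,\epsilon,R$. Take $\mu=C_1$. By (A3), $\cK(x,-D\Theta)\geq0$ for large
$R$. Lemma \ref{bar} gives $|V^N|\leq\Theta$. So the $V^N$ are bounded and
vanish at infinity, uniformly in $N$.

\emph{Step 2. The limits in $N$.} Define
\[
w(t,x)=\liminf_{N\to\infty,\ (s,y)\to(t,x)}V^N(s,y)
\quad\text{on }[0,T]\times\R^n.
\]
Put $u=V$ for $t<T$, and $u(T,x)=\limsup_{s\uparrow T,\,y\to x}V(s,y)$. The
$V^N$ are continuous and decrease in $N$, so for $t<T$ the function $u$ is their
upper half-relaxed limit. Clearly $w\leq u$.

A strict local maximum point of $u-\varphi$ with $t<T$ is, along a subsequence,
a limit of local maximum points of $V^N-\varphi$, with convergence of the
values. The same holds for minima and $w$; see \cite[Section 6]{CIL}. At such
maximum points, (\ref{peneq}) gives
\[
\partial_t\varphi+H(t,x,V^N,D\varphi,D^2\varphi,v)\geq
N\kappa(x,D\varphi,v)^-\geq0\quad\text{for all }v.
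\]
The left-hand side stays bounded, so $u$ is a subsolution. If
$\cK(x,D\varphi)>0$ at a strict local minimum point of $w-\varphi$, then the
penalty in (\ref{peneq}) vanishes nearby. So $w$ satisfies (\ref{super}).

\emph{Step 3. $u(T,\cdot)$ is a subsolution of (\ref{face}).} From $V\leq V^1$
we get $u(T,\cdot)\leq\Phi$. Let $u(T,\cdot)-\varphi$ have a strict maximum over
a closed ball $B$ at its center $x_0$. Take $(s_j,y_j)\to(T,x_0)$ with $s_j<T$
and $V(s_j,y_j)\to u(T,x_0)$. Maximize
\[
V(t,x)-\varphi(x)-\frac{|t-s_j|^2}{(T-s_j)^3}
\quad\text{over }|t-s_j|\leq\frac{T-s_j}{2},\ x\in B.
\]
Since $V$ is bounded and the maximum at $x_0$ is strict, the maximum points
$(t_j,x_j)$ are eventually interior and $x_j\to x_0$. By Step 2,
$\cK(x_j,D\varphi(x_j))\geq0$. Now let $j\to\infty$.

\emph{Step 4. $w(T,\cdot)$ is a supersolution of (\ref{face}).} Suppose that
$w(T,\cdot)-\varphi$ has a strict local minimum, equal to $0$, at $x_0$, with
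$\cK(x_0,D\varphi(x_0))>0$ and $\varphi(x_0)<\Phi(x_0)$. Choose a closed ball
$B$ about $x_0$ and $\delta>0$ such that $\cK(x,D\varphi)>0$ and
$\varphi+\delta<\Phi$ on $B$, and $\varphi+\delta<w(T,\cdot)$ on $\partial B$.
By compactness, $\varphi+\delta<V^N$ on $[T-\tau,T]\times\partial B$ for some
$\tau>0$ and all large $N$.

Put $\psi=\varphi+\delta-A(T-t)$. Choose the constant $A>0$, independently of
$N$, so large that $\psi\leq V^N$ on $\{T-\tau\}\times B$ and
\[
A+\cH(t,x,V^N,D\varphi,D^2\varphi)>0\quad\text{on }[T-\tau,T]\times B.
\]
A negative minimum of $V^N-\psi$ on this cylinder would be interior, and would
contradict (\ref{peneq}). Hence $V^N\geq\psi$ there. This gives
$w(T,x_0)\geq\varphi(x_0)+\delta$, which is false.

\emph{Step 5. Conclusion.} Let $\phi_1$ be a subsolution and $\phi_2$ a
supersolution of (\ref{face}), both bounded and vanishing at infinity. Put
$M_0=\sup(\phi_1-\phi_2)^+$. For the data $b=0$, $\sigma=0$ and $f=\Phi(x)-y$,
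with the same function $\cK$, $\phi_1(x)$ is a subsolution and
$\phi_2(x)+M_0e^{t-T}$ is a supersolution of (\ref{hjb}). They are ordered at
the boundary. Theorem \ref{main} or \ref{count} at $t=0$ gives
$M_0\leq M_0e^{-T}$, so $\phi_1\leq\phi_2$.

By Steps 3 and 4, $\hat\Phi=u(T,\cdot)=w(T,\cdot)$ is therefore the unique
solution of (\ref{face}) in $C_0$. Now $u\leq w$ at the boundary, so $u=w$ by
Theorem \ref{main} or \ref{count}. Thus $u\in C_0$ is a solution, and the same
theorems give uniqueness. Uniform convergence follows from Dini's theorem and
Step 1. \hfill$\Box$

\begin{remark}
The function $\cK$ is independent of $x$ when $G$, $K$ and $\sigma$ are; $b$,
$f$ and $\Phi$ may still depend on $x$. Adding $c$ to every price $K^i$ replaces
$\cK$ by $\cK+c$. So the last condition in (ii) holds for all but countably many
$c>-k_0$, whatever $b$, $f$ and $\Phi$ are.

If $G=0$, $m=1$ and $U$ is a point, then $V^N$ comes from the BSDE with driver
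$f-NK^-$. Up to a change of sign, this is the penalization scheme for the
constraint $K(X,Z)\geq0$ in \cite{P2,PX}. Under its hypotheses, Theorem
\ref{value} shows that the solution obtained in \cite{PX} is continuous for
$t<T$, identifies its terminal limit, and gives uniqueness in $C_0$.
\end{remark}

\section{Zero-sum Games with Singular Controls}\label{s5}

In this section there is no regular control. Let $G\in\R^{n\times m}$ and
$\bar G\in\R^{n\times\bar m}$ be constant, and let $K,\bar K$ be constant row
vectors with positive entries. The minimizer chooses $\xi$ and the maximizer
chooses $\eta$. Both controls are adapted, nondecreasing and left-continuous on
$[t,T]$, vanish at $t$, and are square integrable at $T$. The payoff is
$J(t,x;\xi,\eta)=Y_t$, where
\begin{align*}
X_s&=x+\int_t^sb(r,X_r)\,\dd r+\int_t^s\sigma(r,X_r)\,\dd W_r
+G\xi_s+\bar G\eta_s,\\
Y_s&=\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r)\,\dd r-\int_s^TZ_r\,\dd W_r\\
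&\qquad+K(\xi_T-\xi_s)-\bar K(\eta_T-\eta_s).
\end{align*}
A \emph{strategy} of a player maps the opponent's controls to her own. It must
be nonanticipative: for each $s$, controls that agree a.s.\ on $[t,s]$ have
images that agree a.s.\ on $[t,s]$. With $\alpha$ and $\beta$ ranging over
strategies, the lower and upper values are
\[
V^-=\essinf_\alpha\esssup_\eta J(t,x;\alpha(\eta),\eta),\qquad
V^+=\esssup_\beta\essinf_\xi J(t,x;\xi,\beta(\xi)).
\]
The two constraints are
\[
\cK(p)=\min_i\{K^i+\langle p,G^i\rangle\},\qquad
\bK(p)=\min_j\{\bar K^j-\langle p,\bar G^j\rangle\}.
\]
Their integrated forms, for a function $\phi$ on $\R^n$, are
\begin{align}
\phi(x)&\leq\phi(x+Gh)+Kh,\qquad h\in\R_+^m,  \label{c1}\\
\phi(x)&\geq\phi(x+\bar G\bar h)-\bar K\bar h,\qquad\bar h\in\R_+^{\bar m}.
\label{c2}
\end{align}
We exclude ties, in which two moves that are worth exactly their price cancel
each other.

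\begin{description}
\item[(A5)] There are no $p\in\R^n$ and nonzero
$(h,\bar h)\in\R_+^m\times\R_+^{\bar m}$ with $\cK(p)\geq0$, $\bK(p)\geq0$,
$Gh+\bar G\bar h=0$ and $Kh=\bar K\bar h=\langle p,\bar G\bar h\rangle$.
\end{description}

\begin{lemma}\label{tie}
\emph{(A5)} implies \emph{(R)}. It holds for all prices if the cones $G\R_+^m$
and $-\bar G\R_+^{\bar m}$ meet only at $0$. In general, it holds for the prices
$(\theta K,\bar K)$ for all but at most $2^{m+\bar m}$ values of $\theta>0$.
\end{lemma}

\paragraph{Proof}
Let $\cK(p_0)\geq0$ and $\bK(p_0)\geq0$. Call $G^i$ active if
$K^i+\langle p_0,G^i\rangle=0$, and $\bar G^j$ active if
$\bar K^j=\langle p_0,\bar G^j\rangle$. By (A5), no convex combination of active
vectors vanishes. By separation, some $e$ has negative inner product with every
active vector. This $e$ satisfies (R), because the inactive terms stay positive
near $p_0$.

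If the cones meet only at $0$, a tie has $\bar G\bar h=0$. Then
$Kh=\bar K\bar h=0$, which is impossible.

Finally, in a tie all indices in the supports of $h$ and $\bar h$ are active at
$p$. Let $(p,h,\bar h)$ and $(p',h',\bar h')$ be ties with the same supports, for
$\theta$ and $\theta'$ respectively. Taking the inner product of
$Gh+\bar G\bar h=0$ with $p'$ gives $\theta'Kh=\bar K\bar h=\theta Kh>0$. Hence
$\theta'=\theta$. \hfill$\Box$

\begin{theorem}\label{game}
Assume \emph{(A1)}, \emph{(A2)}, \emph{(A4)} and \emph{(A5)}, and let $\Phi$
satisfy (\ref{c1}) and (\ref{c2}). Then $V^-=V^+$. The common value is
deterministic, and it is the unique solution for $(\cH,\cK,\bK)$ in $C_0$ with
terminal value $\Phi$.
\end{theorem}

\paragraph{Proof}
We let the maximizer act only on a grid and leave the minimizer unrestricted.

\emph{Step 1. The one-player problem.} Let $r<s$, and let $\phi$ be bounded and
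Lipschitz. Write $\cT_{r,s}\phi(x)$ for the value (\ref{V}) at $(r,x)$ of the
minimizer's problem with horizon $s$, terminal cost $\phi$ and $\eta=0$. By
Lemma \ref{app}, all left-continuous controls may be used, and
\begin{equation}
\mathrm{Lip}(\cT_{r,s}\phi)\leq e^{C(s-r)}\big(\mathrm{Lip}(\phi)+C(s-r)\big).
\label{lip}
\end{equation}
Adding $h\mathbf 1_{(r,s]}$ to a control shows that $\cT_{r,s}\phi$ satisfies
(\ref{c1}).

Suppose that $\phi$ satisfies (\ref{c1}) and that $R$ bounds $|\phi|$ and
$\mathrm{Lip}(\phi)$. Its mollification $\phi_\rho$ at a scale $\rho\leq\sqrt T$
satisfies $|\phi_\rho-\phi|\leq R\rho$, $|D\phi_\rho|\leq R$,
$|D^2\phi_\rho|\leq CR/\rho$ and $\cK(D\phi_\rho)\geq0$. For a suitable constant
$C_R$, the functions
\begin{equation}
\psi^\pm(r,x)=\phi_\rho(x)\pm e^{L(s-r)}\big(R\rho+C_R(s-r)/\rho\big)
\label{psi}
\end{equation}
are upper and lower barriers as in Lemma \ref{bar}. Taking $\rho=\sqrt{s-r}$
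and enlarging $C_R$, we get
\begin{equation}
|\cT_{r,s}\phi-\phi|\leq C_R\sqrt{s-r}.  \label{hol}
\end{equation}

\emph{Step 2. The scheme.} Fix $l\geq1$ and put $t_k=kT/l$. Starting from
$\phi_l=\Phi$, define
\[
\tilde\phi_k=\cT_{t_k,t_{k+1}}\phi_{k+1},\qquad
\phi_k(x)=\max_{\bar h\in\R_+^{\bar m}}
\{\tilde\phi_k(x+\bar G\bar h)-\bar K\bar h\}.
\]
Then $\tilde\phi_k\leq\phi_k\leq\sup\tilde\phi_k$. The maximization preserves
Lipschitz bounds and (\ref{c1}), and it produces (\ref{c2}). Apply Lemma
\ref{bar} on successive intervals with barriers $\pm Ce^{C(T-t)}$, and use
(\ref{lip}). This shows that the $\phi_k$ are bounded and Lipschitz, uniformly
in $k$ and $l$.

On the strip $[t_k,t_{k+1})\times\R^n$, consider the functions $V^N$ with
horizon $t_{k+1}$ and terminal cost $\phi_{k+1}$. Let $w^l$ be their lower
half-relaxed limit relative to the strip, and set $w^l(T,\cdot)=\Phi$. On the
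strip, by (\ref{hol}),
\begin{equation}
w^l(t,\cdot)\leq\cT_{t,t_{k+1}}\phi_{k+1},\qquad
|w^l(t,\cdot)-\phi_{k+1}|\leq C\sqrt{t_{k+1}-t}.  \label{wl}
\end{equation}
As in Step 2 of the proof of Theorem \ref{value}, $w^l$ satisfies (\ref{super})
relative to each strip, and hence on $[0,T)\times\R^n$. It is lower
semicontinuous across the grid times, because its left limit at $t_k$ is
$\phi_k\geq w^l(t_k,\cdot)$.

Let $w$ be the lower half-relaxed limit of $w^l$ as $l\to\infty$. It satisfies
(\ref{super}) by stability. By (\ref{wl}), each $w(t,\cdot)$ satisfies
(\ref{c2}), so $\bK(D\varphi)\geq0$ at local minimum points of $w-\varphi$. Thus
$w$ is a supersolution for $(\cH,\cK,\bK)$.

Since $\phi_k\geq\tilde\phi_k$, backward induction shows that every lower
barrier of Lemma \ref{bar}(i) on $[0,T]$ lies below $w^l$. Use $-\Theta$ from
(\ref{Theta}), and $\psi^-$ from (\ref{psi}) with $\phi=\Phi$ and $s=T$. We
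obtain
\begin{equation}
w(T,\cdot)\geq\Phi,\qquad\liminf_{|x|\to\infty}\inf_tw(t,x)\geq0.  \label{wb}
\end{equation}

\emph{Step 3. $V^\pm\geq w$.} Choose a Borel maximizer $\bar h_k(x)$ in the
definition of $\phi_k$. It is bounded, because $\tilde\phi_k$ is bounded and the
prices are positive. Let $\beta^l$ be the strategy that adds
$\bar h_k(X_{t_k})\mathbf 1_{(t_k,T]}$ to $\eta$ at each grid time
$t_k\in(t,T)$, and does nothing else.

Fix any $\xi$ and let $\eta=\beta^l(\xi)$. Suppose that
$Y_{t_{k+1}}\geq\phi_{k+1}(X_{t_{k+1}})$, as is true for $k+1=l$. Write
$\bar h=\bar h_k(X_{t_k})$. The BSDE comparison theorem and Lemma
\ref{app}(iii) give
\[
Y_{t_k}\geq\tilde\phi_k(X_{t_k}+\bar G\bar h)-\bar K\bar h=\phi_k(X_{t_k}).
\]
By induction, followed by the same estimate on the first interval,
\[
J(t,x;\xi,\beta^l(\xi))\geq w^l(t,x)\quad\text{for every }\xi.
\]
Hence $V^+\geq w^l$.

Now let $\alpha$ be a strategy of the minimizer. The control $\beta^l(\xi)$
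vanishes up to the first grid time after $t$. Its restriction to $[t,t_{k+1}]$
depends only on the restriction of $\xi$ to $[t,t_k]$. So the iteration
$\eta^0=0$, $\eta^{j+1}=\beta^l(\alpha(\eta^j))$ settles on one more interval at
each step, and ends at some $\eta=\beta^l(\alpha(\eta))$. For this $\eta$ we
have $J(t,x;\alpha(\eta),\eta)\geq w^l(t,x)$. Hence $V^-\geq w^l$ as well.
Letting $l\to\infty$ gives $V^\pm\geq w$.

\emph{Step 4. Conclusion.} Exchange the players, and replace $\Phi$ and $f$ by
$-\Phi$ and $-f(t,x,-y,-z)$. Steps 1--3 then give a subsolution $u\geq V^\pm$
that satisfies the reverse of (\ref{wb}), with upper limits. So $u\leq w$ at the
boundary. Lemma \ref{tie} and Theorem \ref{main} yield
$u\leq w\leq V^\pm\leq u$. The common function lies in $C_0$ and is a solution.
Uniqueness follows from Theorem \ref{main}. \hfill$\Box$

\section{Examples}\label{s6}

Our examples of non-uniqueness come from one construction. Take $b=0$,
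$\sigma=I$ and no regular control. Let $\Phi$ and $f_0\geq0$ be smooth and
bounded with bounded derivatives, with $f_0\not\equiv0$. Put
\[
f=f_0-\tfrac12\Delta\Phi,\qquad
\zeta(t,x)=\E\int_0^{T-t}f_0(x+W_s)\,\dd s.
\]
Then $|D\zeta|\leq T\sup|Df_0|$. Suppose that
\begin{equation}
\cK(x,D\Phi)\geq0,\quad\cK(x,D\Phi+D\zeta)\geq0,\quad
f_0\,\cK(x,D\Phi)=0.  \label{non}
\end{equation}
The expression $\partial_tu+\frac12\Delta u+f$ equals $f_0$ for $u=\Phi$ and $0$
for $u=\Phi+\zeta$. So $\Phi$ and $\Phi+\zeta$ are distinct classical solutions
of (\ref{hjb}) with terminal value $\Phi$.

We first determine when uniqueness holds without a condition at infinity. The
implication (b)$\Rightarrow$(a) below is the known dilation argument.

\begin{theorem}\label{star}
Let $\cK$ be continuous and independent of $x$, with $\cK(0)>0$. Suppose that
$\mathcal A=\{\cK\geq0\}$ is compact, and that $\{\cK>0\}$ is connected and
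dense in $\mathcal A$. The following are equivalent.

\noindent(a) For every $d$, $U$ and all data satisfying \emph{(A1)--(A2)},
(\ref{hjb}) has at most one bounded continuous solution on $[0,T]\times\R^n$
with terminal value $\Phi$.

\noindent(b) $\cK(\rho p)>0$ for all $p\in\mathcal A$ and $0\leq\rho<1$.
\end{theorem}

\paragraph{Proof}
Assume (b), and let $u,w$ be two such solutions. For $0<\rho<1$ and $\delta>0$
put
\[
u'=\rho u-e^{\mu(T-t)}\big(\delta\sqrt{1+|x|^2}+M(1-\rho)\big).
\]
Test gradients of $u$ lie in the compact set $\mathcal A$. So for large $M$ and
$\mu$, independent of $\rho$ and $\delta$, we have $\partial_tu'+\cH\geq0$ in
the viscosity sense, and $u'\leq w$ at the boundary. Test gradients of $u'$ lie
within $\delta e^{\mu T}$ of $\rho\mathcal A$, hence in $\{\cK>0\}$ for small
$\delta$. If $u'>w$ somewhere, Step 1 of the proof of Theorem \ref{main} already
contradicts Lemma \ref{two} with $e=0$. So $u'\leq w$. Let $\delta\to0$, then
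$\rho\to1$, and exchange $u$ and $w$.

Now assume that (b) fails. For a unit vector $\nu$ put
\[
r_-(\nu)=\min\{r>0:\cK(r\nu)\leq0\},\qquad
r_+(\nu)=\inf\{r>0:\cK(r\nu)<0\}.
\]
Then $r_-\leq r_+$, $r_-$ is lower semicontinuous, and $r_+$ is upper
semicontinuous. Suppose that $r_-\equiv r_+$. Both are then continuous, so
$\{r\nu:0\leq r<r_-(\nu)\}$ is open and closed in $\{\cK>0\}$. It therefore
equals $\{\cK>0\}$ and has closure $\mathcal A$, which gives (b).

Hence $a=r_-(\nu)<r_+(\nu)$ for some $\nu$. Take
$\Phi(x)=\phi(\langle\nu,x\rangle)$, where $\phi'$ is smooth with compact
support, $0\leq\phi'\leq a$, and $\phi'=a$ on $[-1,1]$. Let $f_0$ be a function
of $\langle\nu,x\rangle$ supported where $|\langle\nu,x\rangle|\leq1$. Both
gradients in (\ref{non}) are multiples of $\nu$. Also $r\nu\in\mathcal A$ for
$r$ in a neighborhood of $[0,a]$. So (\ref{non}) holds after $f_0$ is multiplied
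by a small constant, and (a) fails. \hfill$\Box$

\begin{example}\label{ex2}
The restrictions on the level in Theorems \ref{main} and \ref{count} cannot be
omitted, even for compactly supported data. Take $m=1$ and $G=0$, so that
$K=\cK$. Let $\phi\in C_c^\infty((0,\infty))$ satisfy $|\phi'|\leq1$ and
$\phi'=1$ on $[2,3]$.

First let $n=1$ and $\cK(p)=\min\{4-|p|,|p-1|\}$, which violates \emph{(R)} only
at $p=1$. Then (\ref{non}) holds for $\Phi=\phi$ and any $f_0$ supported in
$[2,3]$ with $T\sup|Df_0|\leq1$. There are two solutions in $C_0$.

Next let $n=2$. For $x\neq0$, let $p_1$ and $p_2$ be the radial and angular
components of $p$ at $x$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on
$[2,3]$, and supported in $[1,4]$. Put
\[
\cK(x,p)=\min\Big\{4-|p|,\ \max\big\{-1,\ |p_1-1|-p_2+5(1-\chi(|x|))\big\}\Big\}.
\]
This equals $4-|p|$ where $\chi=0$ or $|p|\geq5$. So it is Lipschitz and
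coercive, and $\cK(x,0)\geq1$. Each $\cK(x,\cdot)$ satisfies \emph{(R)}: take
for $e$ the angular unit vector at zeros of the second entry, and $e=p_0$ at the
other zeros.

Let $\Phi(x)=\phi(|x|)$. Let $f_0$ be radial and supported in $2\leq|x|\leq3$,
with $T\sup|Df_0|\leq1$. Both gradients in (\ref{non}) have $p_2=0$ and
$|p_1|\leq2$, so (\ref{non}) holds. Again there are two solutions in $C_0$, and
$0\in\mathcal E(I,\cK)$.
\end{example}

\begin{example}
Neither \emph{(A4)} nor \emph{(A5)} can be omitted from Theorem \ref{game}. Let
$b=0$, $\sigma=I$, $\Phi=0$, $K=\bar K=1$, and $\phi(s)=As/(1+s^2)$ with $A>0$.

For $n=1$ take $G=-1$, $\bar G=1$ and $f=\phi(x)$. Then \emph{(A4)} holds and
\emph{(A5)} fails. Starting from $(0,0)$, the strategy
$\beta(\xi)=\xi+\mathbf 1_{(0,T]}$ gives the payoff
\[
\E\int_0^T\phi(1+W_s)\,\dd s-1
\]
against every $\xi$. This is positive for large $A$. The strategy
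$\alpha(\eta)=\eta+\mathbf 1_{(0,T]}$ gives the opposite payoff against every
$\eta$. Hence $V^-(0,0)<0<V^+(0,0)$.

For $n=2$ take $G=(-1,0)^\top$, $\bar G=(0,1)^\top$ and $f=\phi(x_1+x_2)$. Now
\emph{(A5)} holds and \emph{(A4)} fails. The same strategies show that there is
no value for large $A$. By Theorem \ref{game}, a value does exist once $f$ is
multiplied by any smooth cut-off function with compact support.
\end{example}

\appendix

\section{Estimates for Systems with Singular Controls}

Let $G$ and $K$ be constant, and assume (A1)--(A3). Consider (\ref{sys}) on
$[r,s]$, with initial state $\zeta\in L^2(\mathscr F_r)$ and a bounded Lipschitz
terminal cost $\phi$. Let $\xi$ be adapted, nondecreasing and left-continuous,
with $\xi_r=0$ and $\E|\xi_s|^2<\infty$. Following \cite{Z}, put
$\hat X=X-G\xi$ and $\hat Y=Y+K\xi$. These processes solve an ordinary SDE and
BSDE, with terminal value $\phi(X_s)+K\xi_s$, whose coefficients are Lipschitz
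in the current value of $\xi$. So existence, uniqueness and the comparison
theorem hold. The same substitution applies with two controls. Write
$J(r,\zeta;v,\xi)=Y_r$, and let $V$ be the value (\ref{V}) for this horizon and
terminal cost.

\begin{lemma}\label{app}
(i) With $C$ depending only on $L$,
\[
|J(r,\zeta;v,\xi)-J(r,\zeta';v,\xi)|\leq
e^{C(s-r)}\big(\mathrm{Lip}(\phi)+C(s-r)\big)|\zeta-\zeta'|.
\]
(ii) $V(r,x)$ is the essential infimum of $J(r,x;v,\xi)$ over all such controls.

\noindent(iii) $J(r,\zeta;v,\xi)\geq V(r,\zeta)$ a.s.
\end{lemma}

\paragraph{Proof}
(i) The singular terms cancel in the differences $\Delta X$ and $\Delta Y$. The
BSDE for $\Delta Y$ has a driver of the form
$\alpha\Delta Y+\langle\beta,\Delta Z\rangle+\gamma$, with
$|\alpha|,|\beta|\leq L$ and $|\gamma|\leq L|\Delta X|$. Remove $\beta$ by
Girsanov's theorem, and let $\tilde\E$ be the new conditional expectation given
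$\mathscr F_r$. Then
\[
|\Delta Y_r|\leq e^{L(s-r)}\,\tilde\E\Big[\mathrm{Lip}(\phi)|\Delta X_s|
+L\int_r^s|\Delta X_t|\,\dd t\Big].
\]
Under the new measure the drift and diffusion coefficients of $\Delta X$ are
bounded by $C|\Delta X|$. It\^o's formula and Gronwall's lemma give
$\tilde\E|\Delta X_t|^2\leq e^{C(t-r)}|\zeta-\zeta'|^2$, and (i) follows.

(ii) Extend $\xi$ by $0$ before $r$. Put
$\xi^j_t=j\int_{t-1/j}^t(\xi_\tau\wedge j)\,\dd\tau$, with the minimum taken in
each coordinate. This control has bounded rate, and $0\leq\xi^j\leq\xi$. By
left-continuity, $\xi^j_t\to\xi_t$ for every $t$. The standard $L^2$ estimates
\cite{KPQ}, applied to $(\hat X,\hat Y)$, give
\[
\E|J(r,x;v,\xi^j)-J(r,x;v,\xi)|^2\leq
C\,\E\Big[|\xi^j_s-\xi_s|^2+\int_r^s|\xi^j_t-\xi_t|^2\,\dd t\Big]\to0.
\]
Hence $J(r,x;v,\xi)\geq V(r,x)$ a.s., which proves (ii).

(iii) If $\zeta=\sum_ix_i\mathbf 1_{A_i}$ for a finite partition
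$A_i\in\mathscr F_r$, uniqueness gives
$J(r,\zeta;v,\xi)=\sum_i\mathbf 1_{A_i}J(r,x_i;v,\xi)$, and (ii) applies. The
general case follows by approximation, since both sides are Lipschitz in $\zeta$
by (i). \hfill$\Box$

\end{document}
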